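\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xs}{x^{\star}}

\title{A Short Proof of the Multistep Error Bound for\\ Continuous-Time Gaussian Process Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown vector field can be learned from a sampled trajectory by conditioning a Gaussian process (GP) on the equations of a multistep integrator.
Ensinger, Tagliapietra, Ziesche and Trimpe bound the resulting error by a multiple of the posterior standard deviation.
Their proof uses operator identities in feature space and infinite Taylor series.
We replace the former by one linear equation for the posterior covariance and the latter by one interpolating polynomial.
The new proof needs neither an analytic trajectory nor the second of their two derivative bounds.
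It applies to every consistent multistep method on every grid, and it improves their explicit constant for all Adams and backward differentiation methods.
For some other methods that constant is false, so the replacement we give cannot be avoided.
We also spell out the assumptions that their main statement leaves open and show that none of them can be dropped.
\end{abstract}

\section{Introduction}
Consider an ordinary differential equation (ODE)
\begin{equation}\label{eq:ode}
\dot x(t)=f(x(t)),\qquad f:\R^d\to\R^d,
\end{equation}
whose right-hand side is unknown, and suppose that one solution is recorded at times $t_1<\dots<t_N$.
A multistep integrator turns this record into approximate linear measurements of $f$.
\citet{ensinger} observed that a GP prior on a component $f_u$ can be conditioned on these measurements exactly, however irregular the grid.
Their main theorem bounds the error of the posterior mean in terms of the posterior variance, the norm of $f_u$, the local error of the integrator, and a spectral factor of the kernel matrix.

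The only proof of this theorem that we know is the original one.
Its GP part adapts the feature-space computation of \citet{chowdhury}.
Its integrator part expands the trajectory and its derivative in infinite series.
Shorter arguments are known for related regression bounds \citep{vakili}, but they supply neither the spectral factor nor the constant of the integrator.

We obtain both directly.
Applying the measurement map to the posterior covariance returns the regression weights, multiplied by the jitter.
This one equation yields the whole GP estimate, including the spectral factor.
For the integrator, we subtract from the trajectory a polynomial that has the correct slope where the method evaluates $f$.
For the standard methods, this removes the dynamics evaluations from the local error altogether.

The theorem is printed in two forms, and neither holds without qualification.
We therefore treat both.
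This note provides
\begin{itemize}
\item a short, self-contained proof of the multistep error bound, for arbitrary order and step sizes and under weaker smoothness assumptions;
\item an explicit constant that is valid for all consistent methods and improves the published one for the three families used by \citet{ensinger}; and
\item one-step examples showing where the printed forms need to be qualified.
\end{itemize}

\section{Technical Background}
This section fixes notation and records the elementary facts that the proof uses.

\subsection{Gaussian Process Regression}\label{sec:gp}
Let $H$ be the reproducing kernel Hilbert space (RKHS) of a positive semidefinite kernel $k$, so that $g(\xs)=\langle g,k(\xs,\cdot)\rangle_k$ for $g\in H$.
Norms without a subscript are Euclidean or operator norms.
For a bounded linear measurement map $S:H\to\R^m$, put
\[
K=SS^*,\qquad k(\xs)=S\,k(\xs,\cdot),\qquad \kappa=\|K\|=\|S\|^2 .
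\]
Given observations $Y\in\R^m$ and a jitter $\lambda>0$, the posterior mean and variance at a test point $\xs$ are
\begin{equation}\label{eq:post}
\begin{aligned}
\mu(\xs)&=k(\xs)^T(K+\lambda I)^{-1}Y,\\
\sigma^2(\xs)&=k(\xs,\xs)-k(\xs)^T(K+\lambda I)^{-1}k(\xs).
\end{aligned}
\end{equation}

\subsection{Numerical Integration}
The Lie derivatives of $f$ are $f^1=f$ and $f^{l+1}=(Df^l)f$.
If $f$ is of class $C^P$, every solution of Eq.~\eqref{eq:ode} is of class $C^{P+1}$, and $x^{(l)}(t)=f^l(x(t))$ for $1\le l\le P+1$ by the chain rule.

\paragraph{Varying step-size multistep integrators:}
Let $N>M\ge1$, $h_n=t_{n+1}-t_n$ and $h=\max_n h_n$.
An $M$-step method has coefficients $A=(a_{jn})$ and $B=(b_{jn})$, where $0\le j\le M$ and $1\le n\le N-M$.
The step sizes are absorbed into the coefficients.
The method is consistent of order $P\ge1$ if, for each $n$,
\begin{equation}\label{eq:cons}
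\sum_{j=0}^M a_{jn}\,q(t_{n+j})=\sum_{j=0}^M b_{jn}\,q'(t_{n+j})
\quad\text{for all polynomials $q$ of degree at most $P$.}
\end{equation}
The Adams--Bashforth (AB) and Adams--Moulton (AM) methods of order $P$ use $P$ values of $f$ per step, and the backward differentiation formulas (BDF) use one \citep[Ch.~III]{hairer}.
In all three families, at most $P$ of the numbers $b_{0n},\dots,b_{Mn}$ are therefore nonzero.

\paragraph{Interpolation:}
Let $J$ be a compact interval and $g\in C^P(J)$.
If the polynomial $p$ of degree less than $P$ agrees with $g$ at distinct points $s_1,\dots,s_P\in J$, then
\begin{equation}\label{eq:interp}
|g(t)-p(t)|\le\frac{\max_J|g^{(P)}|}{P!}\prod_{i=1}^P|t-s_i|,\qquad t\in J.
\end{equation}
This is the classical remainder estimate.
Indeed, if $t$ is not a node, choose $\gamma$ so that $g-p-\gamma\prod_i(\cdot-s_i)$ also vanishes at $t$.
Rolle's theorem then gives $P!\,\gamma=g^{(P)}(\xi)$ for some $\xi\in J$.

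\section{Method}
We now describe the model and state the result. The proofs are in Appendix~\ref{app}.

\paragraph{Main idea and setup:}
As in the original theorem, the states $X_n=x(t_n)$ are noiseless, the jitter is constant, and one component $u\in\{1,\dots,d\}$ is fixed.
The error of the posterior mean is a difference of two inner products.
One pairs $f_u$ with the posterior covariance, and the other pairs the local errors of the integrator with the regression weights.
The posterior variance controls both the covariance and the weights, so only the local errors remain to be estimated.

\subsection{Data Processing and Kernels}
The model of \citet{ensinger} is Eq.~\eqref{eq:post} with $m=N-M$ and
\begin{equation}\label{eq:data}
Y_n=\sum_{j=0}^M a_{jn}X_{n+j,u},\qquad (Sg)_n=\sum_{j=0}^M b_{jn}\,g(X_{n+j}).
\end{equation}
Indeed, $S^*w=\sum_{n,j}w_nb_{jn}k(X_{n+j},\cdot)$, so $K$ and $k(\xs)$ are the multistep covariances
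\[
K_{nn'}=\sum_{i,j=0}^M b_{jn}\,k(X_{n+j},X_{n'+i})\,b_{in'},\qquad
k(\xs)_n=\sum_{j=0}^M b_{jn}\,k(\xs,X_{n+j}).
\]

\subsection{Error Estimates for Multistep Methods}
\paragraph{Published forms:}
Write $\lambda=1+\tau$ and define the spectral factor $\rho\ge0$ by
\[
\rho^2=\bigl\|((K+\tau I)^{-1}+I)^{-1}\bigr\|=\bigl\|(K+\tau I)(K+\lambda I)^{-1}\bigr\|.
\]
The last expression also covers singular $K+\tau I$.
\citet{ensinger} assume $\|f_u\|_k\le C$, and $|f_u^{P+1}|\le L$ and $|f_u^{P+2}|\le L$ on a set $\Omega$.
Their Theorem~1 asserts, under ``mild assumptions'', that
\begin{equation}\label{eq:formA}
|f_u(\xs)-\mu(\xs)|\le\sigma(\xs)\,\rho\,\bigl(C+\mathrm{Constant}(N,M,h,A,B,P,L,\lambda)\bigr).
\end{equation}
The detailed version in their appendix is
\begin{equation}\label{eq:formB}
|f_u(\xs)-\mu(\xs)|\le\sigma(\xs)\Bigl(C+\frac{C_\epsilon}{\sqrt\lambda}\,\rho\Bigr),
\end{equation}
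where, with $T=Mh$,
\[
C_\epsilon=(N-M)\frac{LT^{P+1}}{(P+1)!}\,\max_n\sum_{j=0}^M\bigl(|a_{jn}|+|b_{jn}|\bigr).
\]
The index $n$ is free in the printed constant, and we read it as a maximum.

\paragraph{Result:}
Let $\alpha_n=\sum_j|a_{jn}|$.
Let $\beta_n$ be the sum of the numbers $|b_{0n}|,\dots,|b_{Mn}|$ that remain after the $\min(P,M+1)$ largest are discarded.
In particular, $\beta_n=0$ for AB, AM and BDF.
Set
\begin{equation}\label{eq:E}
\varepsilon_n=\frac{LT^{P+1}}{(P+1)!}\,\alpha_n+\frac{LT^P}{P!}\,\beta_n,
\qquad E=\sqrt{N-M}\,\max_n\varepsilon_n .
\end{equation}

\begin{theorem}[Multistep error]\label{thm:main}
Let the method be consistent of order $P$, and let $f$ be of class $C^P$ with $f_u\in H$ and $\|f_u\|_k\le C$.
Suppose that $|f_u^{P+1}|\le L$ on a set $\Omega$ containing the trajectory $x([t_1,t_N])$.
Then, for all $\lambda>0$ and $\xs\in\R^d$,
\begin{equation}\label{eq:main}
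|f_u(\xs)-\mu(\xs)|\le\sigma(\xs)\Bigl(C+\frac{E}{\sqrt\lambda}\sqrt{\frac{\kappa}{\kappa+\lambda}}\Bigr).
\end{equation}
This gives the published forms as follows.
\begin{enumerate}
\item[(i)] If $\tau\ge0$, then Eq.~\eqref{eq:formB} holds with $E$ in place of $C_\epsilon$.
\item[(ii)] For AB, AM and BDF of any order on any grid, $E\le C_\epsilon/\sqrt{N-M}$.
For an arbitrary method, $E\le C_\epsilon$ whenever $(P+1)\beta_n\le(\sqrt{N-M}-1)\,T\alpha_n$ for all $n$.
\item[(iii)] If $\tau>0$ and $L\ge C$, then Eq.~\eqref{eq:formA} holds with
$\mathrm{Constant}=E/\sqrt\lambda+L(\sqrt{\lambda/\tau}-1)$.
\end{enumerate}
\end{theorem}

Since $L$ is only an upper bound, $L\ge C$ can always be arranged by enlarging it.
The condition in (ii) holds for all large $N$ if $\beta_n/(T\alpha_n)$ stays bounded, as it does for any fixed method on a regular grid.
We do not prove Eq.~\eqref{eq:formB} with the printed $C_\epsilon$ for all methods and all $N$, because that statement is false (Sec.~\ref{sec:ex}).

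\section{Related Work}
Bounding a kernel approximation error by the norm of the residual of $k(\xs,\cdot)$ is the classical power function argument \citep{wendland}.
For regularized regression on point values, \citet[Prop.~1]{vakili} split the posterior variance into a worst-case noise-free error and a multiple of the squared norm of the weights.
They split the prediction error accordingly.
This is the closest predecessor of our GP step: Eqs.~\eqref{eq:var} and \eqref{eq:split} below are their two decompositions, written for linear measurements.
The same separation underlies the recent bounds of \citet{teutsch}.
Dropping a term from the variance bounds the weights by $\sigma(\xs)/\sqrt\lambda$, which misses the factor $\rho$.
Our addition is to derive the decomposition and the missing factor from the same equation.

The resulting regression inequality is not itself new.
It is implicit in the computations of \citet{chowdhury} and \citet{ensinger}, and a largest-eigenvalue factor of the same kind appears in \citet[Cor.~1]{tokmak}.
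Optimal data-dependent bounds under bounded noise are obtained by \citet{lahr25,lahr26} from a constrained optimization problem.
That machinery is not needed here.

On the integrator side, subtracting a polynomial on which a formula is exact is a standard device, and interpolating the slope is how Adams methods are constructed \citep[Ch.~III]{hairer}.
We apply this interpolant to an arbitrary consistent method, with nodes at its largest coefficients.
\citet{leung} state a different bound for multistep GP models.
It holds with high probability in a function space norm, assumes bounded step ratios, and leaves the truncation constant unspecified.
Theorem~\ref{thm:main} is deterministic, pointwise and explicit.

\section{Examples}\label{sec:ex}
The following examples account for the qualifications in Theorem~\ref{thm:main}. They play no role in its proof.

\subsection{Systems}
Take $d=N=2$ and $u=M=P=1$, with one step of length $h$ of the $\theta$-method, $a=(-1,1)$ and $b=h(1-\theta,\theta)$.
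Use the kernel $k(x,y)=f_1(x)f_1(y)/C^2$, whose RKHS is spanned by $f_1$, with $\|f_1\|_k=C$.
Put $s=Sf_1$ and $D=s^2+\lambda C^2$.
At a test point with $f_1(\xs)=1$, Eq.~\eqref{eq:post} gives
\[
|f_1(\xs)-\mu(\xs)|=\Bigl|1-\frac{sY}{D}\Bigr|,\qquad
\sigma^2(\xs)=\frac{\lambda}{D},\qquad
\rho^2=\frac{|s^2+\tau C^2|}{D}.
\]
Except in the last example, $f(x)=(x_2,v)$ with a constant $v$, and $X_1=(0,z)$.
Then $s=hz+\theta vh^2$ and $Y=hz+vh^2/2$.
The solution is a polynomial, $f^2=(v,0)$ and $f^3=0$.
Both original derivative bounds thus hold everywhere for any $L\ge|v|$.

\subsection{Results}
\paragraph{The printed constant:}
Let $\theta=2$, $z=0$, $v=L=1$ and $h=1/6$.
Then $s=2h^2$, $Y=h^2/2$ and $C_\epsilon=h^2(2+3h)/2$.
For any fixed $\lambda$, the error tends to $3/4$ as $C\to0$.
The right-hand side of Eq.~\eqref{eq:formB} tends to $C_\epsilon/s=5/8$.
Hence $C_\epsilon$ is not valid for all consistent methods.

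\paragraph{The sign of $\tau$:}
Let $-1<\tau<0$, $\theta=0$, $h=z=1$, $v=-2$ and $L=2$.
Then $s=1$ and $Y=0$, so the error equals $1$.
As $C^2\to-1/\tau$, we have $\rho\to0$, and the right-hand side of Eq.~\eqref{eq:formB} tends to $\sqrt\lambda<1$, with either $C_\epsilon$ or $E$.
Thus (i) needs $\tau\ge0$.

\paragraph{The position of $\rho$:}
Let $\theta=v=0$ and $h=1$, so that $s=Y=z$.
Fix $L$ and $\tau\ge0$, which fixes the constant in Eq.~\eqref{eq:formA}.
For $z=1$ and $C\to\infty$, the error tends to $1$, while the right-hand side of Eq.~\eqref{eq:formA} tends to $\sqrt{\tau/\lambda}<1$.
For $\tau=0$, fixed $C$ and $z\to0$, the error tends to $1$ and the right-hand side to $0$.
Neither assumption of (iii) can therefore be dropped.

\paragraph{The set $\Omega$:}
Let $f(x)=(1+\varphi(x_2),1)$, where $\varphi$ is smooth, has compact support in $(0,1)$ and has integral $1$.
Take $X_1=0$, $h=1$ and $\theta=0$, so that $s=1$ and $Y=2$.
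On $\Omega=\{X_1,X_2\}$, the derivative bounds hold with $L=0$.
As $C\to0$, the error tends to $1$ and $\sigma(\xs)C$ tends to $0$.
It is thus not enough for $\Omega$ to contain the samples.

\section{Conclusion and Future Work}
The multistep error bound follows from one linear equation, the Cauchy--Schwarz inequality and Rolle's theorem.
The argument also identifies a constant that is valid for every consistent method.
Like the original theorem, it concerns noiseless states.
Measurement noise would perturb the map $S$ as well as the observations $Y$, and we leave this case open.

\appendix
\section{Proofs}\label{app}
We estimate the GP error, then the local error of the integrator, and insert the second estimate into the first.

\subsection{Multistep methods}

\begin{theorem}[GP approximation]\label{thm:gp}
In the setting of Sec.~\ref{sec:gp}, every $g\in H$ satisfies
\[
|g(\xs)-\mu(\xs)|\le\sigma(\xs)\Bigl(\|g\|_k+\|Y-Sg\|\sqrt{\frac{\kappa}{\lambda(\kappa+\lambda)}}\Bigr).
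\]
\end{theorem}

\begin{proof}
Let $w=(K+\lambda I)^{-1}k(\xs)$ be the regression weights and $c=k(\xs,\cdot)-S^*w$ the posterior covariance with $\xs$. Then
\begin{equation}\label{eq:key}
Sc=k(\xs)-Kw=\lambda w .
\end{equation}
By Eq.~\eqref{eq:post}, $\sigma^2(\xs)=\langle c,k(\xs,\cdot)\rangle_k$, and so
\begin{equation}\label{eq:var}
\sigma^2(\xs)=\langle c,\,c+S^*w\rangle_k=\|c\|_k^2+\lambda\|w\|^2 .
\end{equation}
Taking norms in Eq.~\eqref{eq:key} gives $\lambda^2\|w\|^2\le\kappa\|c\|_k^2$. Hence Eq.~\eqref{eq:var} yields both
\[
\|c\|_k\le\sigma(\xs)\qquad\text{and}\qquad\lambda(\kappa+\lambda)\|w\|^2\le\kappa\,\sigma^2(\xs).
\]
Now apply the Cauchy--Schwarz inequality to the two terms of
\begin{equation}\label{eq:split}
g(\xs)-\mu(\xs)=\langle g,c\rangle_k-w^T(Y-Sg).\qedhere
\end{equation}
\end{proof}

\begin{theorem}[Local error on an arbitrary grid]\label{thm:local}
Under the assumptions of Theorem~\ref{thm:main}, $|(Y-Sf_u)_n|\le\varepsilon_n$ for every $n$.
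\end{theorem}

\begin{proof}
The interval $J=[t_n,t_{n+M}]$ has length at most $T$.
On it, $y(t)=x_u(t)$ satisfies $y'(t)=f_u(x(t))$ and $|y^{(P+1)}|\le L$.
Choose distinct nodes $s_1,\dots,s_P\in J$ that include each $t_{n+j}$ whose coefficient was discarded in the definition of $\beta_n$.
Let $q$ be the polynomial of degree at most $P$ with $q(t_n)=y(t_n)$ and $q'(s_i)=y'(s_i)$ for all $i$, and put $e=y-q$.
By Eqs.~\eqref{eq:data} and \eqref{eq:cons},
\begin{equation}\label{eq:res}
(Y-Sf_u)_n=\sum_{j=0}^M a_{jn}\,e(t_{n+j})-\sum_{j=0}^M b_{jn}\,e'(t_{n+j}).
\end{equation}
Eq.~\eqref{eq:interp} for $y'$ and the inequality of arithmetic and geometric means give
\[
|e'(t)|\le\frac{L}{P!}\cdot\frac1P\sum_{i=1}^P|t-s_i|^P,\qquad t\in J.
\]
Each $|t-s_i|^P$ is at most $T^P$, and its integral over $J$ is
\[
\frac{(s_i-t_n)^{P+1}+(t_{n+M}-s_i)^{P+1}}{P+1}\le\frac{T^{P+1}}{P+1}.
\]
Since $e(t_n)=0$, it follows that $|e'|\le LT^P/P!$ and $|e|\le LT^{P+1}/(P+1)!$ on $J$.
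Insert these bounds into Eq.~\eqref{eq:res}, where the discarded coefficients multiply zeros of $e'$.
The result is $\varepsilon_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:local} gives $\|Y-Sf_u\|\le E$, so Theorem~\ref{thm:gp} with $g=f_u$ gives Eq.~\eqref{eq:main}.

It remains to compare constants. As $\kappa$ is an eigenvalue of $K$, for $\tau\ge0$ we have
\[
\rho^2\ge\frac{\kappa+\tau}{\kappa+\lambda}\ge\max\Bigl\{\frac{\kappa}{\kappa+\lambda},\,\frac{\tau}{\lambda}\Bigr\}.
\]
The first entry of the maximum proves (i).
Under the assumptions of (iii), the second gives $C\le\rho\,C\sqrt{\lambda/\tau}\le\rho\,\bigl(C+L(\sqrt{\lambda/\tau}-1)\bigr)$, and substituting this into (i) proves (iii).
For (ii), the first summand of $\varepsilon_n$ in Eq.~\eqref{eq:E} is at most $C_\epsilon/(N-M)$.
The second vanishes for AB, AM and BDF, and under the stated condition it is at most $\sqrt{N-M}-1$ times the first.
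\end{proof}

\paragraph{Interpretation:}
The original proof passes from the matrix $SS^*+\lambda I$ to the operator $S^*S+\lambda I$ on $H$.
It expresses the variance through the inverse of that operator, and it treats the function and the perturbation in separate chains of estimates, the second of which uses the inverse square root.
Eq.~\eqref{eq:key} replaces all of these steps.

For the integrator, the original proof cancels the terms of index at most $P$ in the series for both $y$ and $y'$.
The term of index $P$ in the series for $y'$ contains $y^{(P+1)}$, however, and consistency does not remove it.
This is why the first example of Sec.~\ref{sec:ex} violates the printed bound.
With the interpolant, the second sum in Eq.~\eqref{eq:res} is zero for AB, AM and BDF, so the printed bound for these methods follows without any restriction on the step ratios.

\subsection{Taylor case}
The companion bound for Taylor integrators also follows from Theorem~\ref{thm:gp}, whose proof does not depend on the domain of the kernel.
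Keep the smoothness assumption and the derivative bound of Theorem~\ref{thm:main}, and suppose that $\|f_u^l\|_{k_l}\le C_l$ for kernels $k_1,\dots,k_P$.
The direct sum of their spaces is the RKHS on $\R^d\times\{1,\dots,P\}$ with kernel $\delta_{ll'}k_l(x,y)$.
The Taylor model of \citet{ensinger} is Eq.~\eqref{eq:post} at the test point $(\xs,1)$, with
\[
Y_n=X_{n+1,u}-X_{n,u},\qquad (Sg)_n=\sum_{l=1}^P\frac{h_n^l}{l!}\,g(X_n,l),\qquad 1\le n\le N-1.
\]
For $g(\cdot,l)=f_u^l$, Taylor's theorem gives $|(Y-Sg)_n|\le Lh^{P+1}/(P+1)!$.
Hence Eq.~\eqref{eq:main} holds with
\[
C=\Bigl(\sum_{l=1}^PC_l^2\Bigr)^{1/2},\qquad E=\sqrt{N-1}\,\frac{Lh^{P+1}}{(P+1)!}.
\]
For $\tau\ge0$, this implies their Taylor bound, with $\sqrt{N-1}$ in place of $N-1$.

\end{document}
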